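# Federated Socially Fair $k$-Means with Constant Approximation and Constant Change per Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Reddy et al. (2026) initialize federated socially fair $k$-means from at most $k$ anchors per client and group. For two groups they prove an expected $O(\log^2k)$ approximation and exact same-seed unlearning, but they do not limit how much a deletion changes. With the same anchor budget and one round of communication, we obtain an $O(1)$ approximation for every seed. Deleting any fixed record changes only $O(1)$ weighted anchors and $O(1)$ centers in expectation. For every fixed $\varepsilon>0$, the whole retrained state is recovered in worst-case time $N^\varepsilon\,\mathrm{poly}(k,\log\Delta)$, where $N$ bounds the identifiers and $\Delta$ the numerical range. These results hold in every metric space. They give history-independent, fully dynamic $k$-means and $k$-median algorithms with constant approximation and constant expected recourse against an oblivious adversary. The best earlier recourse bounds we know are $O(\log^2\Delta)$ amortized and $O(\log^3\Delta)$ in the worst case, both for history-dependent algorithms.

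## 1 Introduction

A consortium of hospitals may want common patient profiles without pooling its records. The profiles should describe every demographic group well, and a patient who withdraws should leave no trace in them. Reddy et al. (2026) study these requirements together. In their method each client summarizes each group separately, and a server clusters the summaries. Their main theorem bounds the expected worst-group cost by $O(\log^2k)$ times the optimum for two groups, and by $O(m\log^2k)$ times the optimum for $m$ groups. They also replay training exactly after a deletion, and show that one deletion can force their replay to duplicate linearly many assignments.

**Anchors, centers, and recourse.** An *anchor* is a weighted record that a client uploads. A *center* is a point of the released model. The *recourse* of an update is the number of centers added or removed. We count changes to anchors in the same way, including changes of weight.

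**Why exactness makes small recourse difficult.** Dynamic $k$-means algorithms limit recourse by keeping old centers while they remain adequate. Exact unlearning forbids this, because the model must be a function of the surviving records and the seed. That function must itself be insensitive to each record, and there are three obstacles. One record can lie near many prospective centers, at many scales. It can shift the scale at which the data have $k$ clusters. Finally, replacing one anchor can alter the multiplicities of all the others.

We therefore ask: *can a single training map give a constant approximation while each record affects only a constant number of its anchors and centers?*

**Our approach.** We construct one compression procedure and use it at both clients and server. Given a price per center, it selects well-separated heavy balls, and a record's influence on this selection decays geometrically across scales. The price is randomized so that a price change affecting $\ell$ centers has probability $O(1/\ell)$. Anchor weights come from a load-balancing problem, which is stable where nearest-anchor counts are not.

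**Contributions.**

- *Stable compression.* Every weighted set has a $k$-point summary with constant distortion and constant expected change per edit (Theorem 1).
- *A constant-factor warm start.* The factor $O(m\log^2k)$ improves to $O(m)$, and it holds for every seed (Theorem 2).
- *Exact unlearning with small change.* Every sequence of deletions yields exactly the retrained state. The time and recourse bounds need no assumption on cluster structure (Theorem 3).
- *Constant recourse.* Fully dynamic $k$-means and $k$-median admit constant approximation with constant expected recourse, which is the optimal order (Corollary 4).

| Method | Approximation | Recourse | Update time | Equals retraining |
|---|---|---|---|---|
| Reddy et al. (2026) | $O(\log^2k)$, expected | no bound given | reruns the touched slice | yes |
| Bhattacharya et al. (2025a) | $O(1)$ | $O(\log^2\Delta)$, amortized | $\widetilde O(k)$, amortized | no |
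| Fan (2026) | $O(1)$ | $O(\log^3\Delta)$, worst case | $\widetilde O(k)$ | no |
| This paper | $O(1)$, every seed | $O(1)$, expected | $N^\varepsilon\,\mathrm{poly}(k,\log\Delta)$ | yes |

The first and last rows take $m=2$, and $\varepsilon$ is fixed. The middle rows concern centralized clustering without groups.

Section 3 defines training. Sections 4 and 5 state the guarantees, and the appendices prove them.

## 2 Related Work

The objective is due to Ghadiri et al. (2021) and Abbasi et al. (2021). Pan et al. (2023) introduced unlearning for federated clustering, also with an $O(\log^2k)$ factor. From Reddy et al. (2026) we take group-separated summaries that are normalized only at the server. Composing summaries along a shallow tree goes back to Guha et al. (2003), and Ginart et al. (2019) use such trees for deletion. That composition already yields constant factors from constant-factor solvers, but it does not control recourse.

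Lattanzi and Vassilvitskii (2017) and Fichtenberger et al. (2021) study recourse under insertions. For fully dynamic $k$-median and $k$-means, the closest results are those of Bhattacharya et al. (2025a) and Fan (2026). Fan also maintains a history-dependent summary of $\widetilde O(k)$ points with $O(1)$ edits per update. For $k$-center, constant recourse is known (Łącki et al., 2024; Bhattacharya et al., 2025b). From the latter paper we borrow the use of random greedy independent sets and the completion of a coarse net to $k$ points from a finer one. Yoshida and Ito (2022) study the sensitivity of clustering to a random deletion, whereas our bound holds for each record.

Several other ingredients have precedents. Our radii approximate those of Mettu and Plaxton (2003) and Bădoiu et al. (2005), and pricing centers follows Jain and Vazirani (2001). The stability of greedy degree-bounded subgraphs was used for privacy by Day et al. (2016). Our pairing of two solutions resembles the well-separated pairs of Fichtenberger et al. (2021). Randomly shifted rounding (Kumabe and Yoshida, 2023), smallest-ball selection (Hsu and Sabato, 2016), and balanced loads (Fujishige, 1980) are established tools.

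## 3 Problem Setting and Training Procedure

**Data, groups, and objective.** Records lie in a metric space $(\mathcal M,d)$, such as Euclidean space, and may coincide. Each has a persistent identifier in $[N]^2$, consisting of a client number and a row number. The records form $m$ disjoint nonempty groups $X_g$ of sizes $n_g$. A *slice* consists of one client's records in one group. Put

$$\Phi(C)=\max_g\frac1{n_g}\sum_{x\in X_g}d(x,C)^2,\qquad \Phi^*=\inf_{|C|\le k}\Phi(C).$$

**What exact unlearning must reproduce.** The seed is a table of independent uniform numbers. Each random choice reads the entry keyed by the call, the step, and the object concerned, so runs on different data share their randomness. Ties follow a fixed order. Unlearning must return the state that training on the survivors produces with the same seed.

We fix a depth $L\ge1$ and a public number $\Delta\ge4^{2L+1}N^2$ such that all nonzero distances between records lie in $[1/\Delta,\Delta]$. Time counts arithmetic operations, seed lookups, and distance evaluations.

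**Weighted sets.** An *item* is a record $x$ with a weight $w(x)$ that is an integer power of two. An *input* is a finite set $X$ of items with distinct records and weights in $[1/\Delta,\Delta]$. A reweighted record counts twice in a symmetric difference. Write

$$\operatorname{cost}(X,C)=\sum_{x\in X}w(x)\,d(x,C)^2,\qquad \operatorname{OPT}(X)=\inf_{|C|\le k}\operatorname{cost}(X,C).$$

Let $B(y,r)$ be the set of items within distance $r$ of $y$. Let $B_\le(x,r)$ be the set of items in $B(x,r)$ of weight at most $w(x)$. For a uniform shift $\xi\in[0,1)$, define $\operatorname{rd}(u)=2^{\lfloor\log_2u+\xi\rfloor}$. Then

$$u/2<\operatorname{rd}(u)<2u,\qquad \Pr[\operatorname{rd}(u)\ne\operatorname{rd}(u')]\le|\log_2(u/u')|.\tag{1}$$

A *random greedy independent set* scans the vertices of a graph by independent random priorities and keeps each vertex that has no kept neighbor.

### 3.1 The compression procedure

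The procedure $\mathsf{Compress}$ returns the empty set on empty input. It uses the absolute constants

$$c_1=1078,\quad c_2=72c_1^2,\quad \beta=2^{\lceil\log_2(48c_1^2c_2)\rceil},\quad K_0=2\beta^2+4,\quad c_3=(1+2K_0)c_1.$$

Steps 1–3 depend on a *price* $\lambda$. Both $\lambda$ and every *scale* $r$ are integer powers of two.

**Step 1: radii.** For each weight $w$ and scale $r$ with $b=\lambda/(wr^2)\ge2$, build a graph on the items of weight $w$. Scan the pairs at distance at most $2r$ in identifier order, and add a pair as an edge if both degrees are below $b$. Draw $\theta$ uniformly from $[1/2,1]$. An item $x$ of weight $w$ *passes at $r$* if

1. $b\ge2$ and $\deg x\ge\theta b$, or
2. $w(B_\le(x,r))\ge\theta\lambda/r^2$.

Let $\rho(x)$ be the least scale at which $x$ passes, and put $v(x,r)=w(x)r^2/\lambda$. A *mark* is a pair $(x,r)$ such that $x$ passes at $r$ and $v(x,r)\le16$. Its *type* is $(w(x),r)$. The distance between marks is the distance between their items.

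**Step 2: candidates.** Sample each mark independently with probability $\min\{1,\sqrt v\}$. For each type with $v<1$, also take a random greedy independent set of all marks of that type, joining marks at distance at most $4r$. Call its members *backups*. A backup $(y,r)$ is *cancelled* if some sampled mark $(x,4r)$ has $x\in B_\le(y,2r)$. The set $Z$ consists of the sampled marks and the uncancelled backups.

**Step 3: cells and representatives.** The operation $\mathsf{Net}_K$ acts on a set of marks in two stages.

- At each scale $r$, take a random greedy independent set, joining marks at distance at most $4Kr$. Let $I$ be the union of these sets.
- Draw $\eta$ uniformly from $[1,2]$. Output each $(z,r)\in I$ that has no mark of $I$ of smaller scale within distance $\eta Kr$.

Set $F=\mathsf{Net}_{24}(Z)$. The *cell* of $(z,r)\in F$ is $P=B(z,4r)$. Among all $s\ge0$ and $a\in P$ with

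$$w(P\cap B(a,s))\ge\operatorname{rd}(w(P))/4,\tag{2}$$

minimize $s$ and then the identifier of $a$. This $a$ is the cell's *representative*. One shift serves all cells and all prices. Let $A$ be the set of representatives. For any nonempty set $Y$ of points, define

$$\mu_Y(x)=w(x)\min\{1,\,4d(x,Y)/\rho(x)\}^2,\qquad \Pi(Y)=\sum_{x\in X}\mu_Y(x)\rho(x)^2.$$

**Step 4: the price.** Put $\lambda_j=\beta^j$ for $j\in\mathbb Z$. A *pilot* run of Steps 1–3 at price $\lambda_j$ gives

$$M_j=|F|+\frac{\Pi(A)}{16c_2\lambda_j},\qquad u_j=M_j-k-1.$$

Let $j_0$ be the largest integer with $\lambda_{j_0+1}\le\Delta^{-3}/4$. Draw $\tau$ uniformly from $[0,1]$ and set

$$\psi_j=(1-\tau)u_{j-1}+u_j+u_{j+1}+u_{j+2}+\tau u_{j+3},\qquad J=\min\{j\ge j_0:\psi_j<0\}.$$

Run Steps 1–3 again at price $\lambda_J$, with randomness independent of the pilot runs and of $\tau$. This is the *final* run.

**Step 5: pruning and weights.** With fresh randomness, compute $F^-=\mathsf{Net}_{K_0}(F)$. List $F^-$ and then $F\setminus F^-$, each in the fixed order. Let $\hat F$ consist of the first $\min\{k,|F|\}$ marks, and let $\hat A$ be their representatives.

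Each $(z,r)\in\hat F$ is a *bin* whose initial load is the weight of its cell. Item $x$ is *adjacent* to this bin if $d(x,z)+4r\le c_3\rho(x)$. Divide each mass $\mu_{\hat A}(x)$ fractionally among adjacent bins so as to minimize the sum of squared loads. Output each representative in $\hat A$ with weight $\operatorname{rd}(h)$, where $h$ is its bin's final load and the shift is fresh.

### 3.2 Federated training

Fix a tree of depth $L$ and arity $\lceil N^{1/L}\rceil$ whose leaves include $[N]$. Each internal node applies $\mathsf{Compress}$, with its own keys, to the union of its children's outputs.

1. Each slice evaluates a copy of this tree on its unit-weight records, placed by row number. It uploads the root's output, which has at most $k$ anchors, and its record count.
2. For each group, the server evaluates a copy on the uploaded summaries, placed by client number. Call the result $U_g$.
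3. The server divides the weights of $U_g$ by $\operatorname{rd}(n_g)$ and applies $\mathsf{Compress}$ to the union over groups. The locations of the output form the model $\mathbf C$.

The *state* consists of the records, the counts, and all nonempty node outputs.

## 4 Approximation and Stability Theory

Call $U$ a *$\gamma$-summary* of $X$ if every $C$ with $1\le|C|\le k$ satisfies

$$\operatorname{cost}(U,C)\le\gamma\operatorname{cost}(X,C),\qquad \operatorname{cost}(X,C)\le\gamma\big(\operatorname{cost}(U,C)+\operatorname{OPT}(X)\big).$$

If $|U|\le k$, the locations of $U$ are then a $\gamma$-approximate solution for $X$.

**Theorem 1 (Stable compression).** *There is an absolute constant $c$ with the following properties in every metric space.*

1. *For every input $X$ and every seed, $\mathsf{Compress}(X)$ is a $c$-summary of $X$ supported on at most $k$ of its records. It is computed in time $(|X|\log\Delta)^{O(1)}$.*
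2. *For all inputs $X,X'$ run with the same seed,*
$$\mathbb E\,|\mathsf{Compress}(X)\,\triangle\,\mathsf{Compress}(X')|\le c\,|X\triangle X'|.$$

The proof (Appendices A–D) tracks the facility-location optimum divided by the price. One item changes this quantity by at most one. Its decrease across neighboring prices bounds both the clustering cost, in units of the price, and the number of representatives affected by a change of price.

**Theorem 2 (Constant-factor warm start).** *For every dataset and every seed, training sends at most $k$ anchors per slice in one round and returns at most $k$ centers with*
$$\Phi(\mathbf C)\le2^{O(L)}\,m\,\Phi^*.$$
*For two groups and fixed $L$, the factor is a constant independent of $k$, the dimension, the number of clients, and the group proportions.*

**Many groups.** The proof also shows that an $\alpha$-approximation for the objective $\max_g\operatorname{cost}(U_g,C)/n_g$ is a $2^{O(L)}\alpha$-approximation for $\Phi$. Makarychev and Vakilian (2021) give a polynomial-time $O(\log m/\log\log m)$-approximation for weighted socially fair $k$-means. Using it as the last server step gives that factor for fixed $L$. The anchors remain stable, although the centers need not.

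**Quantization and refinement.** If records are first snapped to a grid, moving each by at most $\zeta$, the squared triangle inequality adds $2^{O(L)}m\zeta^2$ to the bound. For two Euclidean groups, the guarded refinement of Reddy et al. (2026) never increases $\Phi$, so appending it preserves the approximation.

## 5 Exact Unlearning

To delete a record, remove its leaf, update the counts, and recompute the $2L+1$ nodes above it. To delete a client, discard its trees, update the counts, and recompute the server nodes above its summaries.

**Theorem 3 (Exact unlearning with constant change).** *Consider deletions that leave every group nonempty.*

1. *For every seed and every sequence of requests, the resulting state equals the state obtained by training on the survivors.*
2. *The recomputation for one record or one client takes worst-case time $L\,(mkN^{1/L}\log\Delta)^{O(1)}$, with an absolute exponent.*
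3. *Deleting a seed-independent set $R$ of records changes at most $2^{O(L)}|R|$ items in expectation, summed over all node outputs. This count includes the uploaded anchors, their weights, and the centers.*

Taking $L=O(1/\varepsilon)$ gives the bounds in the introduction. Insertions are handled in the same way, which yields a result about ordinary clustering.

**Corollary 4 (Constant recourse).** *For fixed $\varepsilon>0$ and identifiers in $[N]$, fully dynamic metric $k$-means and $k$-median have algorithms whose state depends only on the current points and the seed. They always maintain an $O(1)$-approximation with at most $k$ centers chosen among the current points. Each update takes time $N^\varepsilon\,\mathrm{poly}(k,\log\Delta)$ and has $O(1)$ expected recourse against an oblivious adversary.*

The order of the recourse cannot be improved. Among $k+1$ distinct points, at least one is not a center. It survives a uniformly random deletion with probability $k/(k+1)$. The optimum is then zero, so it must become a center. Hence some fixed deletion has expected recourse at least $1/2$ under any finite approximation factor.

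## 6 Limitations and Conclusion

The constants are very large, and we report no experiments. Training is polynomial but slower than $D^2$-sampling, and updates are slower than the $\widetilde O(k)$ time of the history-dependent algorithms. Our recourse bound is an expectation for seed-independent requests, whereas Fan's holds on every execution. Approximation, same-seed equality, and running time do hold for adaptive requests. The stability and time bounds do not cover later refinement rounds. Anchors are actual records, so the protocol gives no privacy guarantee.

Within this scope, exact unlearning is compatible with constant approximation and constant recourse. Whether both can be achieved with history independence and $\widetilde O(k)$ update time remains open.

## A Stable Selection at a Fixed Price

**Conventions.** In Appendices A–D, $X'=X\setminus\{p\}$, both inputs are nonempty, and primes refer to $X'$. Statements that involve no probability or expectation hold for every seed. The algorithm reads only distances between input items. To compare it with any fixed centers, we may therefore restrict $\mathcal M$ to a finite subspace containing those centers and $X$. We do so, and all minima are attained.

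We use Theorem 1 of Censor-Hillel et al. (2016): inserting or deleting one vertex changes the membership of at most one vertex of the random greedy independent set in expectation. We allow one more for the edited vertex itself. Two induced subgraphs of a graph, with vertex sets $W,W'$ chosen independently of the priorities, then have independent sets satisfying

$$\mathbb E|I\triangle I'|\le2|W\triangle W'|.\tag{3}$$

**Objective, obstacle, and strategy.** We show that $F$ covers the input and changes little. Deleting $p$ can alter marks at every scale, so counting altered marks would lose a logarithm. We instead charge $\sqrt v$ for each one, and these charges form a geometric series. Backups guarantee coverage, and they survive rarely enough to fit within the same charge.

### A.1 Radii

**Lemma 5.** *The following hold.*

- *(a) If $x$ passes at $r$, then $w(B_\le(x,2r))\ge\lambda/(2r^2)$ and $x$ passes at $2r$.*
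- *(b) A set of items of diameter at most $r$, none passing at $r$, has weight below $\lambda/r^2$.*
- *(c) The radius $\rho(x)$ exists, and $v(x,\rho(x))<4$.*
- *(d) For any point $a$ and scale $r$, the items with $\rho(x)=r>4d(x,a)$ have total weight below $4\lambda/r^2$.*

*Proof.* Either test gives the weight bound in (a), and this bound implies test 2 at $2r$. For (b), apply test 2 to the heaviest member. For (c), part (a) excludes very small scales, and $x$ passes whenever $v(x,r)\ge1$. For (d), apply (b) at scale $r/2$. ∎

Let $S_1$ be the sum of $\sqrt v$ over pairs that are marks for exactly one of $X,X'$. Let

$$S_2=v(p,\rho(p))+\sum_{x\ne p:\ \rho(x)\ne\rho'(x)}\big(v(x,\rho(x))+v(x,\rho'(x))\big).$$

**Lemma 6.** *$\mathbb ES_1\le80$ and $S_2\le5S_1$.*

*Proof.* Fix a type $(w,r)$. We count the items $x\ne p$ of weight $w$ that pass at $r$ for exactly one input. There are none if $b\le1$, so assume $b\ge2$.

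Test 1 can change only if $w=w(p)$. Run the two scans in parallel and track $\sum_{x\ne p}|\deg x-\deg'x|$. An edge at $p$ raises this sum by at most one, and there are at most $b$ such edges. Suppose another edge is added in only one run. Then one of its endpoints already has degree $b$ in the other run, so that endpoint's discrepancy falls by one. The other endpoint's discrepancy rises by at most one. The final sum is therefore at most $b$. Test 1 changes for $x$ with probability at most $2|\deg x-\deg'x|/b$, which gives at most $2$ changes in expectation.

In every remaining change, test 1 fails for both inputs and test 2 differs. Then $w\ge w(p)$, $d(x,p)\le r$, and $\deg x<b$. Any two weight-$w$ items with the last two properties were joined by the scan, so there are at most $b$ such items. This set does not depend on $\theta$. For each member, test 2 changes with probability at most $2w(p)/(bw)$.

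Including $p$ itself, the expected number of changed marks of this type is at most $5w(p)/w$ when $w\ge w(p)$, and zero otherwise. For fixed $w$, the values $\sqrt v\le4$ sum to at most $8$ over the scales. Summing over $w$ gives $\mathbb ES_1\le80$.

If $\rho(x)\ne\rho'(x)$, let $2r$ be the larger of the two. Then $(x,r)$ is a changed mark with $v<1$, and $x$ contributes at most $5v(x,r)\le5\sqrt{v(x,r)}$ to $S_2$. The changed mark $(p,\rho(p))$ has $v\le2\sqrt v$. ∎

### A.2 Candidates and nets

Call a set of marks a *$\gamma$-cover* if for every $x\in X$ it contains some $(z,r)$ with $d(x,z)+4r\le\gamma\rho(x)$.

**Lemma 7.** *$Z$ is a $22$-cover, and $\mathbb E|Z\triangle Z'|\le480$.*

*Proof.* The pair $(x,\rho(x))$ is a mark, and it is sampled if $v\ge1$. Otherwise a backup of scale $\rho(x)$ lies within $4\rho(x)$ of $x$. That backup belongs to $Z$ or lies within $2\rho(x)$ of a sampled mark of scale $4\rho(x)$. This proves coverage.

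Now condition on $\theta$ and the priorities. Consider a backup $(y,r)$ and write $v=v(y,r)<1$. By Lemma 5(a,b), the items of $B_\le(y,2r)$ that pass at $4r$ have weight at least $7\lambda/(16r^2)$. Each has $v(x,4r)\le16v<16$, so each gives a mark. Over these items,

$$\sum_x\sqrt{v(x,4r)}\ \ge\ \frac{\sum_xv(x,4r)}{4\sqrt v}\ \ge\ \frac7{4\sqrt v}.$$

Hence the backup is uncancelled with probability at most $e^{-1/\sqrt v}\le\sqrt v$.

Every element of $Z\triangle Z'$ arises in one of three ways.

- *It is a sampled mark of only one input.* These contribute at most $\mathbb ES_1$.
- *It is a backup of only one input and is uncancelled there.* Apply (3) to each type and multiply by that type's bound $\sqrt v$. These contribute at most $2\,\mathbb ES_1$.
- *It is a backup of both inputs and is cancelled for only one.* Suppose $(y,r)$ is cancelled for $X'$ only; the other case is symmetric. Then some mark $(x,4r)$ of $X'$ but not of $X$ is sampled, and $d(x,y)\le2r$. Its sampling is independent of whether $(y,r)$ is cancelled for $X$. The joint probability is thus at most $\sqrt{v(x,4r)}\sqrt{v(y,r)}$. For a given $(x,4r)$ there is at most one such $y$ of each weight, because backups of one type are more than $4r$ apart. Since $\sum_{i\ge1}2^{-i/2}<3$, these elements contribute at most $3\,\mathbb ES_1$.

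Lemma 6 completes the proof. ∎

**Lemma 8.** *Distinct outputs $(z_1,r_1),(z_2,r_2)$ of $\mathsf{Net}_K$ satisfy $d(z_1,z_2)>K\max\{r_1,r_2\}$. The operation turns a $\gamma$-cover into a $(1+2K)\gamma$-cover. For fixed sets $W,W'$ of marks,*
$$\mathbb E|\mathsf{Net}_K(W)\triangle\mathsf{Net}_K(W')|\le8|W\triangle W'|.$$

*Proof.* The first stage separates equal scales, and the second separates unequal scales.

An input mark $(z,r)$ lies within $4Kr$ of a mark of $I$ of the same scale. While the current mark is not output, move to a smaller-scale mark of $I$ that excludes it. The scale at least halves each time, so these moves have total length at most $4Kr$. We reach an output within $8Kr$ of $z$ whose scale is at most $r$. This gives the cover bound.

By (3), it remains to show that adding one mark $(q,s)$ to $I$ changes at most $4$ outputs in expectation. We pass between the two sets through $I\cap I'$, so marks of equal scale $r$ always remain more than $4Kr$ apart. An affected old mark $(z,r)$ has $d(z,q)\le2Kr$, and at most one old mark per scale satisfies this inequality. Let $(z_1,r_1)$ be the one of least scale. Any other is affected only if

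$$d(z,q)\le\eta Kr<d(z,z_1)\le d(z,q)+2Kr_1.$$

This has probability at most $2r_1/r$, and these probabilities sum to at most $2$. The marks $(q,s)$ and $(z_1,r_1)$ add at most $2$ more. ∎

Thus $F$ is a $c_1$-cover and $\mathbb E|F\triangle F'|=O(1)$. The metric balls of radius $12r$ around its marks are disjoint, and each mark has $w(B(z,2r))\ge\lambda/(2r^2)$.

## B Cost and Neighboring Prices

### B.1 Covers and representatives

**Lemma 9.** *Suppose $\gamma\ge1$ and $d(x,Y)\le\gamma\rho(x)$ for all $x\in X$.*

- *(a) For every $Q\subseteq X$ and every point $o$, $\operatorname{cost}(Q,Y)\le36\gamma^2(\operatorname{cost}(Q,o)+\lambda)$.*
- *(b) $\operatorname{cost}(X,Y)/\gamma^2\le\Pi(Y)\le16\operatorname{cost}(X,Y)$.*
- *(c) For every point $a$, $0\le\Pi(Y)-\Pi(Y\cup\{a\})\le64(\gamma+1)\lambda$.*

*Proof.* (a) Let $t$ be the least positive number with $t^2w(B(o,t))\ge\lambda$. Apply Lemma 5(b) at the scale in $[2t,4t)$. Some $x\in B(o,t)$ has $\rho(x)<4t$, so $d(o,Y)\le5\gamma t$. Every item then satisfies $d(x,Y)\le6\gamma\max\{d(x,o),t\}$. The items with $d(x,o)<t$ have total weight at most $\lambda/t^2$, and the claim follows.

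(b) This follows from $\Pi(Y)=\sum_xw(x)\min\{\rho(x),4d(x,Y)\}^2$.

(c) A term can decrease only if $4d(x,a)<\rho(x)$. Let $r_1$ be the least radius among such items. Then $d(a,Y)\le(\gamma+1)r_1$. An affected item of radius $r$ loses at most $8r\,d(a,Y)$ per unit weight. By Lemma 5(d), the total loss is at most

$$\sum_{r\ge r_1}\frac{4\lambda}{r^2}\cdot8r(\gamma+1)r_1=64(\gamma+1)\lambda.\qquad∎$$

**Lemma 10.** *Let $(s,a)$ be the pair chosen for a cell $P$. For any point $o$, put $\sigma^2=\operatorname{cost}(P,o)/w(P)$. Then $B(a,s)\subseteq B(o,9\sigma)$ and $\operatorname{cost}(P,a)\le49\operatorname{cost}(P,o)$.*

*Proof.* The threshold in (2) lies strictly between $w(P)/8$ and $w(P)/2$. At least half the weight of $P$ lies within $\sqrt2\sigma$ of $o$, so $s\le\sqrt8\sigma$. At most an eighth lies farther than $\sqrt8\sigma$ from $o$, so $B(a,s)$ contains an item within that distance. Hence $d(a,o)\le2\sqrt8\sigma\le6\sigma$. The triangle inequality gives the first claim, and Minkowski's inequality gives the second. ∎

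Let $C$ be a nonempty set of centers. Say that $o\in C$ and $(z,r)\in F$ are *matched* if $d(o,z)\le3r$ and no other center lies within $12r$ of $z$. By separation, this is a matching. In a matched pair, $o$ is the unique nearest center of every item in the cell: it is within $7r$, while the others are farther than $8r$.

**Lemma 11.** *Put $e=\operatorname{cost}(X,C)/\lambda$ and $\delta=|C|+3e-|F|$. Then $e\le\delta$, each of $C$ and $F$ has at most $2\delta$ unmatched members, and $\operatorname{cost}(X,A)\le c_2\lambda\delta$.*

*Proof.* Let $q_0$ marks have no center within $3r$, let $q_1$ be matched, and let $q_2$ be the number remaining. For a mark of the first kind, the items of $B(z,2r)$ pay at least $\lambda/2$, so $q_0\le2e$. A mark of the last kind has two centers within $12r$, so $q_2\le(|C|-q_1)/2$. Therefore

$$\delta\ge e+(|C|-q_1)/2.$$

This gives $e\le\delta$, $|C|-q_1\le2(\delta-e)$, and $q_0+q_2\le2\delta$.

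Partition $X$ by nearest center in $C$. Suppose $o$ is matched to $(z,r)$, whose representative is $a$. By Lemma 10, the cell costs at most $49$ times as much at $a$ as at $o$. Every other item served by $o$ has $d(x,o)>r$, so $d(x,a)\le d(x,o)+7r\le8d(x,o)$. To each unmatched center apply Lemma 9(a) with $\gamma=c_1$. Altogether,

$$\operatorname{cost}(X,A)\le36c_1^2\lambda\big(e+2(\delta-e)\big)\le c_2\lambda\delta.\qquad∎$$

### B.2 Comparing prices

Define

$$f_j=\min_{C\ne\varnothing}\big(|C|+3\operatorname{cost}(X,C)/\lambda_j\big).$$

This sequence is nonincreasing. Opening a center at $p$ shows that

$$f'_j\le f_j\le f'_j+1.\tag{4}$$

A subscript $j$ denotes a run at price $\lambda_j$. Let $V_j$ consist of the representatives $A_j$, each with the weight of its cell. For sets of records with positive real weights, let

$$D(V,W)=\sum_x\min\{1,|\log_2(w_V(x)/w_W(x))|\},$$

where a record present in only one set contributes $1$. This is a metric.

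**Lemma 12.** *Put $\delta_j=f_j-|F_j|$. Then*

$$f_{j+1}\le M_j\le f_j,\qquad 0\le\delta_j\le2(f_j-f_{j+1}),\qquad \operatorname{cost}(X,A_j)\le c_2\lambda_j\delta_j.$$

*For each fixed $j$, we also have $\mathbb E|M_j-M'_j|=O(1)$ and $\mathbb ED(V_j,V'_j)=O(1)$.*

*Proof.* The following argument applies to the pilot run and to the final run. Apply Lemma 11 to a set attaining $f_j$. This gives $\delta_j\ge0$ and the cost bound. By Lemma 9(b) and the choice of $\beta$,

$$f_{j+1}\le|F_j|+\frac{3\operatorname{cost}(X,A_j)}{\beta\lambda_j}\le|F_j|+\frac{\Pi(A_j)}{16c_2\lambda_j}\le|F_j|+\delta_j=f_j.$$

The second expression is also at most $|F_j|+\delta_j/2=f_j-\delta_j/2$, which bounds $\delta_j$.

A mark common to $F_j$ and $F'_j$ keeps its cell and representative unless the cell contains $p$. At most one cell does. Hence $|A_j\triangle A'_j|$ and $D(V_j,V'_j)$ have expectation $O(1)$.

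For each input, enlarge the set of representatives to $A_j\cup A'_j$. By Lemma 9(c), this changes $\Pi$ by $O(\lambda_j)|A_j\triangle A'_j|$. The two resulting values differ by at most $\lambda_jS_2$. Lemma 6 now gives $\mathbb E|M_j-M'_j|=O(1)$. ∎

The next bound has no additive constant, so it can be summed over any number of prices.

**Lemma 13.** *$\mathbb ED(V_j,V_{j+1})=O(f_j-f_{j+2})$.*

*Proof.* Condition on $F_j$ and $F_{j+1}$, leaving only the shift in (2) random. Let $C$ attain $f_j$, and apply Lemma 11 to $C$ at both prices. At $\lambda_j$, the parameter $\delta$ equals $\delta_j$. At $\lambda_{j+1}$, it is at most $f_j-|F_{j+1}|=f_j-f_{j+1}+\delta_{j+1}$. Both are at most $2(f_j-f_{j+2})$. Pair a mark of $F_j$ with a mark of $F_{j+1}$ when they are matched to the same center. Only $O(f_j-f_{j+2})$ marks remain unpaired, and each contributes at most $1$ to $D$.

Consider a pair with center $o$, cells $P_1,P_2$, and smaller scale $r$. Both cells contain $Q=B(o,r)$. Put $e_o=\operatorname{cost}(P_1\cup P_2,o)/\lambda_j$. The center $o$ serves all these items, so $\sum_oe_o\le\delta_j$. If $e_o>1/324$, the pair contributes at most $2\le648e_o$.

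Suppose instead that $e_o\le1/324$. We have

$$w(P_1\cup P_2)\ge\frac{\lambda_j}{2r^2},\qquad w\big((P_1\cup P_2)\setminus Q\big)\le\frac{e_o\lambda_j}{r^2}.$$

Thus $w(Q)\ge\lambda_j/(4r^2)$ and $|\log_2(w(P_1)/w(P_2))|\le\log_2(1+4e_o)\le6e_o$. For both cells, Lemma 10 applies with $\sigma^2\le4e_or^2\le r^2/81$. Both chosen balls therefore lie in $Q$. If the thresholds in (2) agree, each chosen pair $(s,a)$ is feasible for the other cell, so the representatives coincide. By (1), the thresholds differ with probability at most $6e_o$. The pair's expected contribution is $O(e_o)$, and summing proves the lemma. ∎

## C Pruning and Weights

Consider any system of bins with positive initial loads in which every item has an adjacent bin. By convexity, a division of the masses is optimal exactly when each item uses only its least-loaded adjacent bins. The optimal load vector $h$ is unique.

**Lemma 14.** *Let $h$ and $\tilde h$ be the optimal loads before and after a modification.*

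- *(a) Suppose total mass $\mu$ is added, only at items whose adjacent bins all have load at least $\phi>0$. Then $\sum_i|\ln(\tilde h_i/h_i)|\le\mu/\phi$.*
- *(b) If one bin is added, the same sum over the old bins is at most $1$.*

*Proof.* (a) Suppose $T=\{i:\tilde h_i<h_i\}$ is nonempty. Some item now sends less mass to $T$. It formerly used a bin $i\in T$ and now uses a bin $l\notin T$. Optimality gives $h_i\le h_l\le\tilde h_l\le\tilde h_i<h_i$, a contradiction. So no load decreases.

The bins with $h_i<\phi$ already receive all the mass of the items adjacent to them, and those masses are unchanged. Their loads therefore stay fixed. The other loads increase by $\mu$ in total, which proves (a).

(b) Start from the optimum that includes the new bin, and let its load be $\phi$. Remove this bin together with the mass it received, which is at most $\phi$. The remaining division is optimal for the reduced masses. Every item that lost mass has all adjacent loads at least $\phi$. Restore these masses and apply (a). ∎

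Call $j$ *admissible* if $f_{j+4}<k+1$. Let $H_j$ be the result of Step 5 at price $\lambda_j$, before rounding. Put

$$\ell_j=f_j-f_{j+1}+(f_j-k)_+,\qquad \Gamma_j=\operatorname{cost}(X,\hat A_j).$$

**Lemma 15.** *Let $j$ be admissible.*

- *(a) $\hat F$ is a $c_3$-cover, so Step 5 is well defined, and $\Gamma_j=O(\lambda_j\ell_j)$.*
- *(b) For every nonempty $C$, $\operatorname{cost}(H_j,C)=O(\operatorname{cost}(X,C)+\Gamma_j)$ and $\operatorname{cost}(X,C)=O(\operatorname{cost}(H_j,C)+\Gamma_j)$.*
- *(c) $D(H_j,V_j)=O(\ell_j)$.*
- *(d) If $j$ is also admissible for $X'$, then $\mathbb ED(H_j,H'_j)=O(1)$.*

*Proof.* Write $\lambda=\lambda_j$.

(a) The metric balls of radius $K_0r/2$ around the marks of $F^-$ are disjoint. If one contains no center, the items of $B(z,2r)$ pay at least $\beta^4\lambda/2=\lambda_{j+4}/2$. Hence $|F^-|\le f_{j+4}<k+1$, and $\hat F$ contains the $c_3$-cover $F^-$.

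At most $(f_j-k)_+$ representatives are dropped. Partition $X$ by nearest representative in $A$, and apply Lemma 9(a) to the part of each dropped one. This gives $\Gamma_j=O(\operatorname{cost}(X,A)+\lambda(f_j-k)_+)$. Now use Lemma 12.

(b) An item in a cell is within $8r$ of that cell's representative and more than $16r$ from every other. Moving the retained cells to their representatives therefore has squared transport cost at most $\Gamma_j$. Moving the masses $\mu_{\hat A}$ to the representatives of adjacent bins costs at most $c_3^2\Pi(\hat A)=O(\Gamma_j)$. Together these moves produce $H_j$ and use at most twice the weight of each item. The squared triangle inequality gives the first bound.

For the second bound, items with $4d(x,\hat A)\ge\rho(x)$ have $\mu_{\hat A}(x)=w(x)$, so the same transport accounts for them. Consider any other item $x$. Let $a$ be its nearest representative in $\hat A$, with mark $(z,r)$ and cell $P$. We claim that $\rho(x)\ge r/c_1$. Otherwise the cover $F$ contains $(z_1,r_1)$ with $d(x,z_1)+4r_1<r$. This mark differs from $(z,r)$ and has $d(z,z_1)<6r$, contradicting separation. By Lemma 5(d), the total weight of such items at $a$ is at most

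$$\sum_{s\ge r/c_1}4\lambda/s^2=O(\lambda/r^2)=O(w(P)),$$

where $s$ ranges over scales. The load at $a$ is at least $w(P)$. These items therefore cost $O(\Gamma_j+\operatorname{cost}(H_j,C))$ in total.

(c) Every bin adjacent to $x$ has initial load

$$w(P)\ge\frac\lambda{2r^2}\ge\frac\lambda{c_3^2\rho(x)^2}.\tag{5}$$

The relative increases over the initial loads thus sum to at most $c_3^2\Pi(\hat A)/\lambda=O(\ell_j)$. The dropped representatives add at most $(f_j-k)_+$.

(d) By Lemma 8, the two lists in Step 5 differ by $O(1)$ insertions and deletions in expectation. Each changes at most two members of a prefix of length $k$. Identify a bin by its mark, its representative, and its initial load. At most one cell contains $p$, so the number $q$ of bins belonging to only one input has $\mathbb Eq=O(1)$.

We transform both load problems into a common one, measuring changes by $\sum_i|\ln(\tilde h_i/h_i)|$ over the shared bins. Inequality (5) holds for the bins of either input. By Lemma 14(a), raising or lowering the mass of $x$ by $\nu$ therefore costs at most $c_3^2\nu\rho(x)^2/\lambda$. On each side, using that side's radii, proceed as follows.

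1. Add the missing bins of the other side. By Lemma 14(b), this costs at most $q$.
2. Lower the masses to $\mu_{\hat A\cup\hat A'}$. By Lemma 9(c), this costs $O(q)$.
3. Remove the masses of $p$ and of all items whose two radii differ. This costs at most $c_3^2S_2$.

The two resulting problems are identical. Hence $D(H_j,H'_j)=O(q+S_2)$, and Lemma 6 applies. ∎

## D Proof of Theorem 1

**The chosen price.** By Lemma 12, the sequences $u_j$ and $\psi_j$ are nonincreasing. Let $j^*$ be the least $j\ge j_0$ with $f_j<k+1$. It exists because $f_j\to1$, and it does not depend on the seed. We have $u_j<0$ for $j\ge j^*$, so $J$ exists and $J\le j^*+1$. Conversely, $\psi_J<0$ implies $u_{J+3}<0$, so $f_{J+4}\le M_{J+3}<k+1$. Thus $J$ is admissible, and

$$j^*-4\le J\le j^*+1.\tag{6}$$

**Approximation.** Every $j$ satisfies $f_j-k\le3\operatorname{OPT}(X)/\lambda_j$. To bound $\ell_J$, it remains to bound $f_J-f_{J+1}$.

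An occupied location with no center at distance less than $1/(2\Delta)$ pays at least $\Delta^{-3}/4$. Hence $f_{j_0}$ and $f_{j_0+1}$ both equal the number of occupied locations. So $f_J-f_{J+1}=0$ if $J=j_0$.

If $J>j_0$, then $0\le\psi_{J-1}\le3u_{J-2}+u_{J+1}$. Therefore

$$f_J-f_{J+1}\le u_{J-2}-u_{J+1}\le4u_{J-2}\le12\beta^2\operatorname{OPT}(X)/\lambda_J.$$

In both cases Lemma 15(a) gives $\Gamma_J=O(\operatorname{OPT}(X))$. By Lemma 15(b) and (1), the output is an $O(1)$-summary.

**Time.** Only $O(\log(|X|\Delta))$ prices are evaluated, and each has $O(\log(|X|\Delta))$ scales that carry marks. Steps 1–4 are therefore polynomial. The optimal load vector is the lexicographically optimal base of a coverage polymatroid. The decomposition algorithm of Fujishige (1980) finds it with polynomially many minimum-cut computations.

**Stability.** Any two inputs are joined by single-item edits through their intersection, so it suffices to treat $X'=X\setminus\{p\}$. If $X'$ is empty, the outputs differ in one item. Otherwise, by (1), it suffices to prove $\mathbb ED(H_J,H'_{J'})=O(1)$.

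Condition on the pilot runs and on $\tau$. This fixes $J$ and $J'$ and leaves the final randomness untouched. If $J=J'$, Lemma 15(d) applies. The rest of the argument is symmetric in the two inputs, so consider $J<J'$. Using the final randomness at every price, follow the chain

$$H_J,\ V_J,\ V_{J+1},\ \dots,\ V_{J'},\ V'_{J'},\ H'_{J'}.$$

By Lemmas 12, 13 and 15(c), its conditional expected length in $D$ is $O(\ell_J+(f_J-f_{J'+1})+1+\ell'_{J'})$. By monotonicity and $|f_j-f'_j|\le1$, this is

$$O\big(1+(f_J-k)_++(k-f'_{J'+1})_+\big).\tag{7}$$

Put $s_j=u_{j-1}-u_{j+3}\ge0$. Since $u_{J+3}<0$, we have

$$f_J-k-1\le u_{J-1}\le s_J.$$

Since $J'>j_0$, we have $\psi'_{J'-1}\ge0$ and hence $u'_{J'-2}\ge0$. Thus

$$k+1-f'_{J'+1}\le-u'_{J'+2}\le s'_{J'-1}.$$

So (7) is $O(1+s_J+s'_{J'-1})$.

We now average over $\tau$. When $J<J'$, the event $\mathcal E_j=\{\psi_j<0\le\psi'_j\}$ holds for both $j=J$ and $j=J'-1$. Put

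$$\epsilon_j=\sum_{i=-1}^3|M_{j+i}-M'_{j+i}|,$$

so that $|\psi_j-\psi'_j|\le\epsilon_j$. On $\mathcal E_j$ we have $\psi_j\in[-\epsilon_j,0)$ and $\psi'_j\in[0,\epsilon_j)$. Given the pilot runs, these two quantities are affine in $\tau$, with slopes $-s_j$ and $-s'_j$. Hence

$$\max\{s_j,s'_j\}\,\Pr_\tau[\mathcal E_j]\le\epsilon_j.$$

By (6), each of $J$ and $J'-1$ lies in a seed-independent set of six integers. Summing over these sets and applying Lemma 12 gives

$$\mathbb E\big[(s_J+s'_{J'-1})\mathbf 1_{J<J'}\big]\le12\sup_j\mathbb E\epsilon_j=O(1).\qquad∎$$

## E Federated Composition and Unlearning

**Proof of Theorem 2.** Compression never decreases the least weight, and it multiplies the total weight by at most $4$. Our choice of $\Delta$ therefore makes every node's input valid.

The summary property is preserved by scaling weights. It is also preserved by disjoint unions, because the optima of the parts sum to at most the optimum of their union. Suppose that $U$ is a $c$-summary of $X$ and $W$ is a $\gamma$-summary of $U$, with $c,\gamma\ge1$. Since $\operatorname{OPT}(U)\le c\operatorname{OPT}(X)$, substitution shows that $W$ is a $2c^2\gamma$-summary of $X$. Induction from the last layer downward now shows that $O(L)$ layers give a $\gamma$-summary with $\gamma=2^{O(L)}$.

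Let $X^\dagger$ give each group-$g$ record the weight $1/\operatorname{rd}(n_g)$. By (1),

$$\Phi(C)/2\le\operatorname{cost}(X^\dagger,C)\le2m\,\Phi(C).$$

The last output is a $\gamma$-summary of $X^\dagger$, and it has cost zero at $\mathbf C$. Hence $\Phi(\mathbf C)\le2\gamma\operatorname{OPT}(X^\dagger)\le4\gamma m\,\Phi^*$.

For the many-group variant, put $\Psi(C)=\max_g\operatorname{cost}(U_g,C)/n_g$. Each $U_g$ is a $\gamma$-summary of $X_g$, and $\operatorname{OPT}(X_g)/n_g\le\Phi^*$. Thus $\Psi\le\gamma\Phi$ and $\Phi\le\gamma(\Psi+\Phi^*)$ on sets of at most $k$ centers. An $\alpha$-approximation for $\Psi$ is therefore a $\gamma(\alpha\gamma+1)$-approximation for $\Phi$. Restricting centers to anchors loses at most a factor $4$, by moving each center to its nearest anchor. ∎

**Proof of Theorem 3.** Each tree node's output is a function of the seed and the records below it. The last node also reads the current counts. Unlearning recomputes every node whose arguments can change, which proves part 1.

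Each node has at most $mk\lceil N^{1/L}\rceil$ input items. A record affects $2L+1$ nodes, and a client affects at most $mL+1$ server nodes. Theorem 1 then gives part 2.

For part 3, first delete one record, from group $g$. A node's keys are independent of its inputs in both runs. By Theorem 1, each layer multiplies the expected number of changed items by at most $c$. Since $n_g\ge2$, the divisor $\operatorname{rd}(n_g)$ changes with probability at most $\log_2\frac{n_g}{n_g-1}\le2/n_g$. When it does, at most $2n_g$ items of the last input change, because $U_g$ and $U'_g$ each have at most $n_g$ items. Normalization thus adds at most $4$ expected changes to that input. The total is $2^{O(L)}$. For a batch, delete the records one at a time and use the triangle inequality. ∎

**Proof of Corollary 4.** Use a single slice tree and release the locations at its root. The preceding proofs apply to this tree. They compare two datasets symmetrically, so they cover insertions as well as deletions. For $k$-median, run the algorithm in the metric $\sqrt d$, whose squared distances are the original distances. ∎
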